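# Sharp Lower Error Estimate of Two-Layer Networks for Dirichlet Problems in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the width that a two-layer network needs in order to approximate a function with zero boundary values on $(0,1)^d$. Let $u\in H^1_0$ have Rayleigh quotient at most $\Lambda$, where $\pi^2d\le\Lambda\le cd^2$. We prove that relative $L^2$ error $1/2$ requires a width $m$ with $\log m\gtrsim (d^2/\Lambda)\log(\Lambda/d)$. This holds for every such $u$, every activation function and all weights, and the order is attained for every $\Lambda$ in the range. In particular, the two-layer mixed residual method needs exponential width on its standard Dirichlet test problem. We also prove that a Barron function with zero boundary values is exponentially small compared with its Barron norm. For homogeneous Dirichlet data, the known a priori estimate is therefore met by the zero network until both the width and the sample size are exponential in $d$.

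## 1. Introduction

Neural networks need no mesh, which makes them natural trial functions for partial differential equations (PDEs) in high dimension. A model case is the Dirichlet problem

$$-\Delta u=f\ \text{ in }\Omega=(0,1)^d,\qquad u=g\ \text{ on }\partial\Omega. \tag{1.1}$$

Physics-informed networks [21] minimize the squared residual of (1.1), and the deep Ritz method [10] minimizes its energy. The mixed residual method [16] trains one network $\phi$ for $u$ and a second network $\boldsymbol\psi$ for $\nabla u$.

Much of the theory of these methods concerns two-layer networks, because Barron's theorem [2] gives them an approximation rate that does not depend on $d$. For the mixed residual method with width $m$ and $n$ samples, Li, Tai, Yang and Zhu [13] obtained

$$\mathbb E\Big(\|\hat\phi-u\|_{H^1}^2+\|\hat{\boldsymbol\psi}-\nabla u\|_{H_{\rm div}}^2\Big)\le C_d\,\|u\|_{\mathcal B^4}^2\big(m^{-1/2}+n^{-1/4}\big), \tag{1.2}$$

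where $\mathcal B^4$ is a Barron space. They tested the method on $u=\prod_j\sin(\pi x_j)$. Related upper bounds are known for Neumann problems [14, 15], for Dirichlet problems with sine-series data [5] and for the biharmonic equation [1]. Such bounds are usually read as saying that two-layer networks avoid the curse of dimensionality. However, they compare the error with a Barron norm, whereas experiments compare it with the size of $u$. The question is whether a two-layer network of moderate width can have small *relative* error.

Two kinds of negative results are known. First, solutions with Barron data can fail to be Barron functions [9, 23]. This is a loss of regularity, and it occurs already in low dimension. Second, there are depth separations for particular targets. The result of [11] uses a measure of unbounded support, and those of [6, 22] assume exponentially bounded weights. The closest work is the recent preprint [7]. It proves exponential lower bounds for sums of ridge functions under product distributions, including the uniform one on a cube, with an oscillating target built from tensor products. We are not aware of an earlier lower bound that follows from the boundary condition and the energy alone.

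**Main contribution:**

1. We prove that every two-layer network of subexponential width is almost orthogonal to the span of the low Dirichlet eigenfunctions. Nothing is assumed about the weights, and the activation need only be locally square integrable.
2. We deduce a lower bound on the width for every function in $H_0^1(\Omega)$ in terms of its Rayleigh quotient. The exponent is sharp up to absolute constants, from polynomial width to exponential width.
3. We show that for networks of polynomial width the gradient term in the Poincaré–Friedrichs inequality improves by a factor of order $d$.
4. We show, with explicit constants, that boundary values determine a narrow network exactly and a Barron function up to an exponentially small error.

The proof borrows several ideas. Differential relations for ridge functions appear in [8], and the dimension of the space of partial derivatives is the complexity measure of [19]. Lemma 3.3 contains the dimension bounds of Nayak [18] and Holevo [12]. Lemma 3.4 was suggested by the shift argument of Borwein and Erdélyi [3]. Lemma 3.7 is a variant of the conditioning arguments in [4, 17, 20].

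Section 2 fixes the notation and states the main theorems. Section 3 proves the central inequality. Section 4 gives the matching construction and the Barron estimate, and then proves the main theorems. Section 5 applies them to test problems.

## 2. Preliminaries

Throughout, $d\ge2$ and $[d]=\{1,\dots,d\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Norms and inner products without subscripts are those of $L^2$.

### 2.1. Neural networks

We work with sums of $m$ ridge functions,

$$\mathcal R_m=\Big\{\sum_{i=1}^m\rho_i(\omega_i\cdot x)\ \Big|\ \omega_i\in\mathbb R^d\setminus\{0\},\ \rho_i\in L^2_{\rm loc}(\mathbb R)\Big\}.$$

This set contains all two-layer networks of width $m$, with any weights and biases. Each neuron may have its own activation. The size of $\mathcal R_m$ will be measured by

$$k=k(m,d)=\min\big\{\ell\in[d]\ \big|\ (ed/\ell)^\ell\ge m\big\},$$

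with $k=d$ if $m>e^d$. We always have $k\le1+\log m$, and $k$ stays bounded when $m$ is polynomial in $d$.

### 2.2. Mixed residual method for the Dirichlet problem

The expected loss of the method is

$$L^D(\phi,\boldsymbol\psi)=\|\nabla\phi-\boldsymbol\psi\|^2+\lambda_1\|\operatorname{div}\boldsymbol\psi+f\|^2+\lambda_2\|\phi-g\|^2_{L^2(\partial\Omega)}.$$

Our lower bounds hold for all networks of a given width. They therefore do not depend on the penalties, the samples or the optimizer.

For $0\ne u\in H_0^1(\Omega)$, the Rayleigh quotient is $Q(u)=\|\nabla u\|^2/\|u\|^2\ge\pi^2d$. We write $P_\Lambda$ for the orthogonal projection onto the span of the Dirichlet eigenfunctions of $-\Delta$ with eigenvalue at most $\Lambda$.

### 2.3. Barron space

For $t\ge0$ let

$$\|u\|_{\mathcal B^t}=\inf\int_{\mathbb R^d}(1+|\xi|_1)^t\,d|F|(\xi).$$

The infimum is over finite complex measures $F$ with $u(x)=\int e^{i\xi\cdot x}dF(\xi)$ on $\overline\Omega$. In [13] the measure must have a density. That can only increase the norm, so our inequalities also hold with that definition.

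### 2.4. Main results

**Theorem 2.1.** *For all $m\ge1$, $\Lambda>0$ and $\phi\in\mathcal R_m$,*

$$\|P_\Lambda\phi\|\le\exp\Big(Ck-\frac{c\,d^2}{\Lambda}\Big)\|\phi\|.$$

**Theorem 2.2.** *For every nonzero $u\in H_0^1(\Omega)$ and every $\phi\in\mathcal R_m$,*

$$\frac{\|\phi-u\|^2}{\|u\|^2}\ge1-\frac{Ck}{d^2}\,Q(u). \tag{2.1}$$

*Moreover, let $m(\Lambda,d)$ be the least $m$ for which there are $\phi\in\mathcal R_m$ and a nonzero $u\in H^1_0(\Omega)$ with $Q(u)\le\Lambda$ and $\|\phi-u\|\le\frac12\|u\|$. Then*

$$c\,\frac{d^2}{\Lambda}\log\frac\Lambda d\ \le\ \log m(\Lambda,d)\ \le\ C\,\frac{d^2}{\Lambda}\log\frac\Lambda d\qquad\text{for }\pi^2d\le\Lambda\le cd^2. \tag{2.2}$$

Thus the functions of lowest energy are all exponentially hard for two-layer networks.

The proof of (1.2) uses the Poincaré–Friedrichs inequality. For general functions, its gradient term has a coefficient of order $1/d$. For networks the coefficient is smaller.

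**Theorem 2.3.** *Every $\phi\in\mathcal R_m\cap H^1(\Omega)$ satisfies*

$$\|\phi\|^2\le\frac{C}{|\partial\Omega|}\|\phi\|^2_{L^2(\partial\Omega)}+\frac{Ck}{d^2}\|\nabla\phi\|^2.$$

The last theorem concerns exact boundary values.

**Theorem 2.4.**

(i) *If $u\in\mathcal B^2$ vanishes on $\partial\Omega$, then*

$$\|u\|_{H^1}^2+\|\nabla u\|^2_{H_{\rm div}}\le(2/\pi)^{d-1}\|u\|_{\mathcal B^2}^2.$$

(ii) *If $\phi\in\mathcal R_m$ has continuous profiles $\rho_i$, vanishes on $\partial\Omega$, and $m<\binom d{\lfloor d/2\rfloor}$, then $\phi=0$ in $\Omega$. The conclusion fails for $m=2^{d-1}$.*

By (i), when $g=0$ the pair $(0,0)$ satisfies (1.2) with constant $1$ unless $m>(\pi/2)^{2d-2}$ and $n>(\pi/2)^{4d-4}$. For general $g$, we can apply (i) to the difference of two solutions. If both have polynomially bounded $\mathcal B^2$ norm, their sources are exponentially close in $L^2$.

## 3. Error analysis for two-layer networks

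Let $H=L^2(0,1)$, so that $L^2(\Omega)=H^{\otimes d}$. If $A$ is an operator on $H$, then $A_j$ denotes its action in the variable $x_j$, and $A^J=\prod_{j\in J}A_j$. Let $D=-d^2/dx^2$ with Dirichlet conditions. For a small $r>0$ put

$$Y=r^2D(I+r^2D)^{-1},\qquad R=(I+Y)^{-1}.$$

Then $0\le Y\le I$. The goal of this section is the following estimate.

**Theorem 3.1.** *There is an absolute constant $\varepsilon\in(0,1/e)$ with the following property. Let $M=m(d+1)$, and suppose that*

$$0<r\le\varepsilon,\qquad \log M\le\varepsilon\,rd\log(1/r). \tag{3.1}$$

*Then $\|R^{[d]}\phi\|^2\le e^{-\varepsilon rd}\|\phi\|^2$ for all $\phi\in\mathcal R_m$.*

The proof compares two boundary layers, of thickness $r$ and $s=r^{3/4}$. In Section 3.2 we show that a network of low frequency cannot be small in the thick layer for many coordinates at once. In Sections 3.3 and 3.4 we show that, after conditioning, smallness in the thin layer implies smallness in the thick one. This second step produces the factor $\log(1/r)$ in (3.1), which makes (2.2) sharp.

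We assume throughout that $r$ is below a small absolute constant, and in particular that $s\le1/20$. Define

$$\mathcal E(h)^2=\langle h,Yh\rangle=\min_{u\in H_0^1(0,1)}\big(\|h-u\|^2+r^2\|u'\|^2\big). \tag{3.2}$$

The second equality follows by expanding in sines. Splitting $h=(h-u)+u$ shows that for any linear map $S$ from $H$ to a Hilbert space,

$$\|S\|\le K\ \text{ and }\ \|Su\|\le Kr\|u'\|\ \text{ on }H_0^1\quad\Longrightarrow\quad\|Sh\|\le\sqrt2\,K\,\mathcal E(h). \tag{3.3}$$

The conclusion is the operator inequality $S^*S\le2K^2Y$. It therefore also holds when $h$ takes values in a Hilbert space. We always allow such $h$, because a function on $\Omega$ will be viewed as a function of $x_j$ with values in $L^2$ of the other variables. A subscript, as in $\mathcal E_j$, names the variable.

### 3.1. The rank of the mixed derivatives

We call two bounded operators $X_0,X_1$ from $H$ to a Hilbert space $H'$ an *admissible pair* if

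$$X_a^*=(\alpha_a+\beta_a\partial)\,\Gamma,\qquad a=0,1,$$

for real numbers $\alpha_a,\beta_a$ and one bounded operator $\Gamma:H'\to H_0^1(0,1)$. For $a\in\{0,1\}^J$ we write $X_a=\bigotimes_{j\in J}X_{a_j}$. The next lemma is the only property of networks used in this section.

**Lemma 3.2.** *Let $(X_0,X_1)$ be admissible, $\phi\in\mathcal R_m$ and $J\subset[d]$. Let $T$ be a bounded operator acting only in the variables outside $J$. Then the vectors $X_aT\phi$, $a\in\{0,1\}^J$, span a space of dimension at most $M$.*

*Proof.* For $S\subset[d]$ we have, as distributions,

$$\Big(\prod_{j\in S}\partial_j\Big)\phi=\sum_{i=1}^m\Big(\prod_{j\in S}\omega_{ij}\Big)\rho_i^{(|S|)}(\omega_i\cdot x).$$

Hence all the distributions $\phi_a=\prod_{j\in J}(\alpha_{a_j}-\beta_{a_j}\partial_j)\phi$ lie in one space of dimension at most $m(d+1)$.

Suppose $\sum_ac_a\phi_a=0$. Then

$$\sum_ac_a\Big\langle\phi,\ \prod_{j\in J}(\alpha_{a_j}+\beta_{a_j}\partial_j)\,(\varphi_1\otimes\dots\otimes\varphi_d)\Big\rangle=0$$

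for all $\varphi_j\in C_c^\infty(0,1)$. Each variable is differentiated at most once. By density, the identity holds for $\varphi_j\in H_0^1$ when $j\in J$ and $\varphi_j\in H$ otherwise. Taking $\varphi_j$ in the range of $\Gamma$ for $j\in J$ gives $\sum_ac_aX_a\phi=0$. Applying $T$, we see that every linear relation among the $\phi_a$ also holds among the $X_aT\phi$. $\square$

We write $\mathsf H$ for Shannon entropy and $\mathsf I$ for mutual information.

**Lemma 3.3.** *Let finitely many vectors $v_a$ span a space of dimension at most $M$. Let $F_y\ge0$ be finitely many operators with $\sum_yF_y=I$.*

(i) *If the two index sets coincide, then $\sum_a\langle v_a,F_av_a\rangle\le M\max_a\|v_a\|^2$.*

(ii) *If $p(a,y)=\langle v_a,F_yv_a\rangle$ is a probability distribution, then $\mathsf I(a;y)\le\log M$.*

*Proof.* Let $\Pi$ be the projection onto the span, and let $q(y)=\operatorname{tr}(\Pi F_y\Pi)$. Then $\sum_yq(y)\le M$ and $\langle v_a,F_yv_a\rangle\le q(y)\|v_a\|^2$. This gives (i). In (ii) it gives $p(y\mid a)\le q(y)$. Jensen's inequality then yields $\mathsf I(a;y)\le\mathbb E\log(q(y)/p(y))\le\log M$. $\square$

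### 3.2. The thick boundary layer

Let $\eta_0$ and $\eta_1$ be the functions $e^{-x/s}$ and $e^{-(1-x)/s}$, normalized in $H$. Put

$$b_i(h)=\Big\|\int_0^1h\,\eta_i\,dx\Big\|,\qquad b(h)^2=b_0(h)^2+b_1(h)^2,\qquad Zh(x)=\frac1s\int_0^xe^{-(x-y)/s}h(y)\,dy.$$

We have $\|Z\|\le1$. For $u\in H_0^1$, integration by parts gives $b_i(u)=s\,b_i(u')$ and $u-Zu=sZu'$. So (3.3) implies

$$b(h)+\|h-Zh\|\le C\,\frac sr\,\mathcal E(h). \tag{3.4}$$

Define the symmetric operator $A$ on $H$ by

$$\langle h,Ah\rangle=(1-11s^2)\|h\|^2+s\|Zh\|^2-\tfrac45\,b(h)^2.$$

**Lemma 3.4.** *We have $A\ge I/10$. For $\phi,J,T$ as in Lemma 3.2,*

$$\langle T\phi,A^JT\phi\rangle\le M\|T\phi\|^2.$$

The proof is a direct computation with one admissible pair and is given in Appendix A. The next lemma shows that $A$ gains about a factor $1+s$ on functions that are small in the thick layer.

**Lemma 3.5.** *Let $\tilde A=(I+Y)A(I+Y)$. If $\|h\|=1$ and $\mathcal E(h)^2\le r$, then*

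$$\langle h,(\log\tilde A)h\rangle\ge s-Cr-Cb(h)^2.$$

*Proof.* Write $A=I+W$ and $z=Rh$. Then $\|z\|\le1$ and $\|z-h\|\le\|Yh\|\le\sqrt r$. We have

$$\log\tilde A\ge I-\tilde A^{-1}=I-RA^{-1}R,\qquad A^{-1}=I-W+W^2A^{-1}\le I-W+10W^2.$$

Therefore

$$\langle h,(\log\tilde A)h\rangle\ge\langle z,Wz\rangle-10\|Wz\|^2\ge s\|Zz\|^2-Cs^2-Cb(z)^2.$$

Here $b(z)^2\le Cb(h)^2+Cr$, and (3.4) gives $\|Zz\|\ge1-Cr^{1/4}$. The claim follows because $sr^{1/4}=r$ and $s^2\le r$. $\square$

### 3.3. From the thin layer to the thick layer

Put $\sigma=\sqrt{rs}$ and $\kappa=\sigma/s=\sqrt{r/s}$. We choose a finite family of test functions $\chi_y\in H_0^1(0,1)$. The first two are

$$\chi_i(x)=\eta_i(x)-\eta_i(0)\Big(1-\frac xr\Big)_+-\eta_i(1)\Big(1-\frac{1-x}r\Big)_+,\qquad i=0,1.$$

The others, with indices $y\ge2$, are the functions $\sqrt2\sin(\pi\ell x)$ with $1\le\ell\le1/(\pi\sigma)$. We call these the sine modes.

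Since $|\eta_i|\le C/\sqrt s$, the functions $\chi_i-\eta_i$ and $\sigma(\chi_i-\eta_i)'$ have norm at most $C$. They are supported within distance $r$ of the endpoints. Also $\sigma\eta_i'=\pm\kappa\eta_i$.

Define the admissible pair

$$X_ah=\Big(\gamma\int_0^1h\,(\sigma\partial)^a\chi_y\,dx\Big)_y,\qquad a=0,1,$$

and define operators $E_{a,y}\ge0$ by

$$\langle h,E_{a,y}h\rangle=\big\|(X_a(I+Y)h)_y\big\|^2.$$

By Bessel's inequality for sines and cosines, we can fix an absolute constant $\gamma>0$ such that $\sum_{a,y}E_{a,y}\le I$.

For $\|h\|=1$ let $p(a,y)=\langle h,E_{a,y}h\rangle$. Denote its marginals by $p(a,\cdot)$ and $p(\cdot,y)$, and its total mass by $\bar p$. Put

$$\mathcal I(h)=\sum_{a,y}p(a,y)\log\frac{p(a,y)}{q(a,y)}\ \ge0,\qquad q(a,y)=\frac{p(a,\cdot)\,p(\cdot,y)}{\bar p},$$

where terms with $p(a,y)=0$ are omitted. This is $\bar p$ times the mutual information of the distribution $p/\bar p$.

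**Lemma 3.6.** *If $\|h\|=1$ and $\mathcal E(h)^2\le r$, then*

$$b(h)^2\le C\,\frac sr\Big(\mathcal E(h)^2+\frac{\mathcal I(h)}{\log(1/r)}\Big).$$

*Proof.* Write $\mathcal E=\mathcal E(h)$, $b_i=b_i(h)$ and $\tilde h=(I+Y)h$. Then $\|\tilde h-h\|\le\mathcal E$ and $\mathcal E(\tilde h)\le2\mathcal E$. By (3.3) with $K=1$, the norm of $\tilde h$ on $(0,r)\cup(1-r,1)$ is at most $C\mathcal E$. The properties of $\chi_0,\chi_1$ thus give

$$\gamma^{-1}\sqrt{p(0,i)}=b_i+O(\mathcal E),\qquad\gamma^{-1}\sqrt{p(1,i)}=\kappa b_i+O(\mathcal E),\qquad i=0,1. \tag{3.5}$$

Next we apply (3.3) with $K=\sigma/r$ to two maps. One is the projection onto the orthogonal complement of the sine modes. The other is $h\mapsto(\sigma\int h\chi_y')_{y\ge2}$. Since $(\sigma/r)^2\mathcal E^2\le s$, we obtain

$$\sum_{y\ge2}p(0,y)\ge\gamma^2(1-2s),\qquad\sum_{y\ge2}p(1,y)\le Cs.$$

By (3.4), $\kappa b_i\le C\sqrt s$. Together with (3.5), this shows

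$$\bar p\ge c,\qquad p(1,\cdot)\le Cs. \tag{3.6}$$

Fix $i\in\{0,1\}$ and a large absolute constant $C_1$. If $\kappa b_i\le C_1\mathcal E$, the required bound on $b_i$ holds because $\kappa^2=r/s$. Otherwise (3.5) gives $p(1,i)\ge c\kappa^2b_i^2$ and $p(\cdot,i)\le Cb_i^2$. By (3.6),

$$\frac{p(1,i)}{q(1,i)}\ge\frac{c\kappa^2}{s}=c\,r^{-1/2}.$$

Since $p$ and $q$ have the same mass, $\mathcal I(h)$ is the sum of the nonnegative terms $p\log(p/q)-p+q$. Keeping only the term $(1,i)$, we get for small $r$

$$\mathcal I(h)\ge p(1,i)\big(\log(cr^{-1/2})-1\big)\ge c\,\kappa^2b_i^2\log(1/r).\qquad\square$$

### 3.4. Conditioning on half of the variables

The quantity $\mathcal I_j$ can be large for a network. We show that it becomes small on average after a suitable random decomposition.

**Lemma 3.7.** *Let $\phi\in\mathcal R_m$ and $w=R^{[d]}\phi$, with $\|w\|=1$. There are a random set $B\subset[d]$ with $|B|<d/2$ and a random bounded operator $T$, acting only in the variables in $B$, such that $\hat w=Tw$ has norm one and the following hold.*

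(i) *$\mathbb E[\langle\hat w,S\hat w\rangle\mid B]=\langle w,Sw\rangle$ for every bounded $S$ acting only in the variables outside $B$.*

(ii) *$\mathbb E\sum_{j\notin B}\mathcal I_j(\hat w)\le2\log M$.*

*Proof.* Add one more outcome by setting $E_{*,*}=I-\sum_{a,y}E_{a,y}$. Define random pairs $(a_j,y_j)$, $j\in[d]$, with joint law

$$\Big\langle w,\ \bigotimes_{j=1}^dE_{a_j,y_j}\,w\Big\rangle.$$

Let $t_j$ be the indicator of $a_j\ne*$. Put $E_a=\sum_yE_{a,y}$ for $a\in\{0,1,*\}$, and $E_{a_B}=\bigotimes_{j\in B}E_{a_j}$.

We first claim that for disjoint sets $G,B\subset[d]$,

$$\mathsf I\big(a_G;\,(y_G,a_B)\mid t_G\big)\le\log M. \tag{3.7}$$

Fix $t_G$ and let $J=\{j\in G:t_j=1\}$. Consider the vectors

$$v_a=X_a\,(I+Y)^J\,(E_*^{1/2})^{G\setminus J}\,w,\qquad a\in\{0,1\}^J.$$

Since $(I+Y)R=I$, Lemma 3.2 shows that they span at most $M$ dimensions. The conditional law of $(a_J,y_J,a_B)$ is proportional to $\langle v_{a_J},F_{y_J,a_B}v_{a_J}\rangle$. Here $F_{y_J,a_B}$ is the tensor product of $E_{a_B}$ with the projection onto the coordinate $y_J$. These operators sum to $I$, so Lemma 3.3(ii) proves (3.7).

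The chain rule and the fact that conditioning reduces entropy give

$$\mathsf H(a_G\mid t_G)\ge\sum_{j\in G}\mathsf H(a_j\mid t_j,a_{G\setminus\{j\}}),\qquad \mathsf H(a_G\mid t_G,y_G,a_B)\le\sum_{j\in G}\mathsf H(a_j\mid t_j,y_j,a_B).$$

Let $\ell=\lceil d/2\rceil$. Choose disjoint sets $G,B$ of sizes $\ell$ and $\ell-1$ uniformly at random, and choose $j$ uniformly in $G$. The pairs $(j,G\setminus\{j\})$ and $(j,B)$ have the same law. Subtracting the two inequalities and averaging, we obtain from (3.7)

$$\mathbb E_{B,j}\ \mathsf I(a_j;y_j\mid t_j,a_B)\le\frac{\log M}{\ell}. \tag{3.8}$$

Given $B$, the index $j$ is uniform outside $B$.

Finally, draw $a_B$ from its law, which is $\|E_{a_B}^{1/2}w\|^2$, and set $T=E_{a_B}^{1/2}/\|E_{a_B}^{1/2}w\|$. Then (i) follows from $\sum_{a_B}E_{a_B}=I$. Given $a_B$, the pair $(a_j,y_j)$ has law $\langle\hat w,(E_{a,y})_j\hat w\rangle$. Hence

$$\mathsf I(a_j;y_j\mid t_j,a_B)=\mathbb E_{a_B}\,\mathcal I_j(\hat w).$$

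There are at most $2\ell$ indices outside $B$, so (3.8) gives (ii). $\square$

We can now combine these lemmas.

*Proof of Theorem 3.1.* Suppose that the conclusion fails. After scaling, $w=R^{[d]}\phi$ has norm one and $\|\phi\|^2\le e^{\varepsilon rd}$. Since $2\log(1+t)\ge t$ on $[0,1]$, Jensen's inequality gives

$$\sum_{j=1}^d\mathcal E_j(w)^2\le\Big\langle w,\sum_j2\log(I+Y_j)\,w\Big\rangle\le\log\|\phi\|^2\le\varepsilon rd.$$

Take $B,T,\hat w$ from Lemma 3.7, and put

$$v=(I+Y)^{[d]\setminus B}\hat w=TR^B\phi.$$

By that lemma and (3.1),

$$\mathbb E\|v\|^2\le\|\phi\|^2\le e^{\varepsilon rd},\qquad\mathbb E\sum_{j\notin B}\Big(\mathcal E_j(\hat w)^2+\frac{\mathcal I_j(\hat w)}{\log(1/r)}\Big)\le3\varepsilon rd.$$

By Markov's inequality, we can fix an outcome for which $\|v\|^2\le3e^{\varepsilon rd}$ and the last sum is at most $9\varepsilon rd$. At most $d/4$ of its terms exceed $36\varepsilon r$. Let $J$ be the set of the remaining indices outside $B$. Then $|J|\ge d/4$.

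Assume $36\varepsilon\le1$. For $j\in J$, Lemmas 3.5 and 3.6 apply to $\hat w$ in the variable $x_j$. If $\varepsilon$ is small enough, they give

$$\langle\hat w,(\log\tilde A)_j\hat w\rangle\ge s-Cr-C\varepsilon s\ge s/2,$$

where we used $r\le\varepsilon^{1/4}s$.

The operator $TR^B$ acts only in variables outside $J$, so Lemma 3.4 applies to $v$. Using Jensen's inequality, then $(I+Y)^2\ge I$, and then Lemma 3.4, we get

$$e^{sd/8}\le\langle\hat w,\tilde A^J\hat w\rangle\le\langle v,A^Jv\rangle\le M\|v\|^2\le3Me^{\varepsilon rd}.$$

Since $3M\le M^3$, (3.1) implies

$$s/8\le4\varepsilon r\log(1/r)\le6\varepsilon s.$$

This is a contradiction for $\varepsilon<1/48$. $\square$

## 4. Estimation of the approximation error and the Barron norm

### 4.1. Approximation of a product function

The following construction gives the upper bound in (2.2).

**Lemma 4.1.** *For $0<K\le d$ there are a nonzero $u\in H_0^1(\Omega)$ with $Q(u)\le24d^2/K$ and a cosine network $\phi$ of width at most $(4ed/K)^{2K}$ such that $\|\phi-u\|\le\frac12\|u\|$.*

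*Proof.* Let $\delta=K/(8d)$, $h(x)=\min\{1,x/\delta,(1-x)/\delta\}$ and $u=\prod_jh(x_j)$. Then

$$\|h\|^2\ge2/3,\qquad\|h'\|^2=2/\delta,\qquad\|1-h\|^2=2\delta/3.$$

In particular $Q(u)\le3d/\delta$.

Expand $u$ in the basis $e^{2\pi i\nu\cdot x}$, and draw $\nu\in\mathbb Z^d$ with probability $|\hat u(\nu)|^2/\|u\|^2$. By Parseval's identity, $\mathbb P(\nu_j\ne0)\le\delta$ and $\mathbb E\nu_j^2\le1/\delta$. Hence $\mathbb E|\nu_j|\le1$. By Markov's inequality, with probability at least $3/4$ the vector $\nu$ has at most $K$ nonzero entries and $|\nu|_1\le8d$.

Counting supports, signs and absolute values, we find that the number of such vectors is at most

$$(ed/K)^K\cdot2^K\cdot(8ed/K)^K=(4ed/K)^{2K}.$$

The corresponding part of the Fourier series is the required network. $\square$

### 4.2. Barron functions with zero boundary values

**Lemma 4.2.** *In every dimension $d\ge1$, if $u\in\mathcal B^0$ vanishes on $\partial\Omega$, then*

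$$\Big|\int_\Omega u\,dx\Big|\le(2/\pi)^d\|u\|_{\mathcal B^0}.$$

*Equality holds for $u=\prod_j\sin(\pi x_j)$.*

*Proof.* Let $\mu=dx-\frac2{\pi^2}(\delta_0+\delta_1)$ on $[0,1]$. Since $u$ vanishes on the boundary, $\int_\Omega u\,dx=\int u\,d\mu^{\otimes d}$. It is therefore enough to show that $|\hat\mu|\le2/\pi$ on $\mathbb R$. We have $|\hat\mu(2t)|=|G(t)|$, where

$$G(t)=\frac{\sin t}t-\frac4{\pi^2}\cos t,\qquad G'(t)=\sin t\,\Big(\frac4{\pi^2}-\frac{1-t\cot t}{t^2}\Big).$$

The function $(1-t\cot t)/t^2=\sum_{\ell\ge1}2/(\ell^2\pi^2-t^2)$ increases on $(0,\pi)$ and equals $4/\pi^2$ at $\pi/2$. Also $G(0)>0$ and $G(\pi)>0$. Thus $0<G\le G(\pi/2)=2/\pi$ on $[0,\pi]$. For $t\ge\pi$ we have $G(t)^2\le\pi^{-2}+16\pi^{-4}<4\pi^{-2}$. As $G$ is even, the inequality follows.

The product of sines has integral $(2/\pi)^d$ and $\mathcal B^0$ norm at most one, so it gives equality. $\square$

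### 4.3. Proof of the main theorems

We first express (3.1) in terms of $k$. If $k<d$, then both $m$ and $d+1$ are at most $(ed/k)^k$. So $\log M\le2k\log(ed/k)$. The function $t\log(e/t)$ increases on $(0,1]$. Hence, if

$$C_0k/d\le r\le\varepsilon, \tag{4.1}$$

then $\log M\le(2rd/C_0)\log(eC_0/r)$. We fix an absolute constant $C_0\ge1$ so large that (4.1) implies (3.1).

*Proof of Theorem 2.1.* We may assume $\Lambda\ge\pi^2d$, since otherwise $P_\Lambda=0$. Take $r=\varepsilon d/(4\Lambda)\le\varepsilon$. Since $I+Y\le e^{r^2D}$, we have $\|P_\Lambda\phi\|\le e^{r^2\Lambda}\|R^{[d]}\phi\|$. If $r\ge C_0k/d$, Theorem 3.1 gives

$$\|P_\Lambda\phi\|^2\le e^{2r^2\Lambda-\varepsilon rd}\|\phi\|^2=e^{-\varepsilon rd/2}\|\phi\|^2.$$

If $r<C_0k/d$, we use $\|P_\Lambda\phi\|\le\|\phi\|$. In both cases

$$\|P_\Lambda\phi\|^2\le\exp\Big(\frac{\varepsilon C_0k}2-\frac{\varepsilon^2d^2}{8\Lambda}\Big)\|\phi\|^2.\qquad\square$$

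*Proof of Theorem 2.2.* By the spectral theorem and Theorem 2.1,

$$\langle\phi,(-\Delta)^{-1}\phi\rangle=\int_0^\infty\|P_{1/t}\phi\|^2dt\le\|\phi\|^2\int_0^\infty\min\{1,e^{Ck-cd^2t}\}\,dt\le\frac{Ck}{d^2}\|\phi\|^2.$$

Hence $\langle u,\phi\rangle^2\le Ckd^{-2}\|\nabla u\|^2\|\phi\|^2$. For $\phi\ne0$ we also have

$$\|\phi-u\|^2\ge\|u\|^2-\frac{\langle u,\phi\rangle^2}{\|\phi\|^2}. \tag{4.2}$$

This proves (2.1).

If $Q(u)\le\Lambda$ and the relative error is at most $1/2$, then (2.1) gives $k\ge2\ell$, where $\ell=c_1d^2/\Lambda$ and $c_1\in(0,1)$ is absolute. For $\Lambda\le c_1d^2$ we have $\ell\ge1$, so $k-1\ge\ell$. The definition of $k$ yields

$$m>\Big(\frac{ed}{k-1}\Big)^{k-1}\ge\Big(\frac{ed}\ell\Big)^\ell\ge\Big(\frac\Lambda d\Big)^{c_1d^2/\Lambda}.$$

This is the lower bound in (2.2).

For the upper bound with $\Lambda\ge24d$, use Lemma 4.1 with $K=24d^2/\Lambda$. For $\pi^2d\le\Lambda<24d$, use $u=\prod_j\sin(\pi x_j)$. It has $Q(u)=\pi^2d$, and by the product-to-sum formula it lies in $\mathcal R_{2^{d-1}}$. $\square$

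*Proof of Theorem 2.3.* Let $\|\phi\|=1$ and $r=C_0k/d$. If $r>\varepsilon$, then $k\ge cd$. In that case it suffices to sum the one-dimensional inequality $\|h\|^2\le2h(0)^2+\|h'\|^2$ over the $d$ variables.

Suppose $r\le\varepsilon$. Jensen's inequality gives $\|R^{[d]}\phi\|^2\ge\exp(-2\sum_j\mathcal E_j(\phi)^2)$. By Theorem 3.1,

$$\sum_j\mathcal E_j(\phi)^2\ge\varepsilon rd/2.$$

For $h\in H^1(0,1)$, subtract the boundary values with linear ramps of length $r$ and use the result as $u$ in (3.2). This gives

$$\mathcal E(h)^2\le Cr^2\|h'\|^2+Cr\big(h(0)^2+h(1)^2\big).$$

Hence $d\le Cr\|\nabla\phi\|^2+C\|\phi\|_{L^2(\partial\Omega)}^2$. Since $|\partial\Omega|=2d$, this is the claim. $\square$

*Proof of Theorem 2.4.* (i) Let $F$ represent $u$, with finite second moment, and put $\theta=(2/\pi)^{(d-1)/2}$. Fix $j$, an order $a\in\{0,1,2\}$ and a value of $x_j$. As a function of the other $d-1$ variables, $(\partial_j^au)^2$ vanishes on the boundary of the cube. Its $\mathcal B^0$ norm is at most $(\int|\xi_j|^ad|F|)^2$. Applying Lemma 4.2 and integrating in $x_j$, we get

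$$\|\partial_j^au\|\le\theta\int|\xi_j|^a\,d|F|.$$

It follows that

$$\|u\|+2\|\nabla u\|+\|\Delta u\|\le\theta\int(1+|\xi|_1)^2\,d|F|.$$

Squaring and taking the infimum over $F$ proves (i).

(ii) By counting dimensions, there is a nonzero polynomial

$$P(\xi)=\sum_{|S|=\lfloor d/2\rfloor}c_S\prod_{j\in S}\xi_j$$

that vanishes at $\omega_1,\dots,\omega_m$. Then $P(\partial)\phi=0$ as a distribution.

Choose $\zeta_\delta\in C_c^\infty(0,1)$ with $0\le\zeta_\delta\le1$, $\zeta_\delta=1$ on $[\delta,1-\delta]$ and $\int|\zeta_\delta'|=2$. For every $\xi\in\mathbb R^d$,

$$\int_\Omega\phi\ P(\partial)\Big(e^{i\xi\cdot x}\prod_j\zeta_\delta(x_j)\Big)dx=0.$$

Expand the derivative by the product rule. No variable is differentiated twice, so the terms containing some $\zeta_\delta'$ are bounded in $L^1$ uniformly in $\delta$. They are supported within distance $\delta$ of $\partial\Omega$, where $\phi$ tends to zero uniformly. Letting $\delta\to0$ gives

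$$P(i\xi)\int_\Omega\phi\,e^{i\xi\cdot x}dx=0.$$

Thus the Fourier transform of $\phi\mathbf 1_\Omega$ vanishes almost everywhere, and $\phi=0$ in $\Omega$. The product of sines shows that the conclusion fails for $m=2^{d-1}$. $\square$

## 5. Examples

### 5.1. Elliptic PDE

The experiments in [13] report the relative errors

$$e_0=\frac{\|\phi-u\|}{\|u\|},\qquad e_1=\frac{\|\boldsymbol\psi-\nabla u\|}{\|\nabla u\|},\qquad e_2=\frac{\|\operatorname{div}\boldsymbol\psi-\Delta u\|}{\|\Delta u\|}.$$

Let $\boldsymbol\psi=\sum_{i\le m}\boldsymbol\rho_i(\omega_i\cdot x)$ with $\boldsymbol\rho_i\in H^1_{\rm loc}(\mathbb R;\mathbb R^d)$. Here $m$ counts all neurons of $\boldsymbol\psi$.

**Corollary 5.1.** *Let $g=0$, and let $f\ne0$ satisfy $P_{Kd}f=f$. Then for every $\phi\in\mathcal R_m$ and every such $\boldsymbol\psi$,*

$$\min\{e_0^2,e_1^2,e_2^2\}\ge1-(em)^Ce^{-cd/K}.$$

*Proof.* Both $u$ and $\Delta u$ lie in the range of $P_{Kd}$, and both $\phi$ and $\operatorname{div}\boldsymbol\psi$ lie in $\mathcal R_m$. The bounds for $e_0$ and $e_2$ follow from Theorem 2.1, (4.2) and $k\le1+\log m$.

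For $e_1$, fix $x_j$. On this slice $\partial_ju$ lies in the range of $P_{Kd}$ in dimension $d-1$, and $\psi_j$ is a sum of $m$ ridge functions. Apply the same argument on the slice, integrate in $x_j$ and sum over $j$. For $d=2$ the claim is trivial if $C$ is large. $\square$

The Dirichlet test problem of [13] is the case $K=\pi^2$. For $m\le e^{cd}$, each of the three errors is at least $1-Ce^{-cd}$, while the zero network has error $1$. The bound for $e_2$ also gives

$$L^D(\phi,\boldsymbol\psi)\ge(1-Ce^{-cd})\,L^D(0,0).$$

In contrast, the Neumann test solution $\sum_j\cos(\pi x_j)$ of [13] lies in $\mathcal R_d$.

### 5.2. Ground states and the heat equation

Let $V$ be any measurable potential with $0\le V\le Kd$. The Dirichlet ground state of $-\Delta+V$ satisfies $Q(u)\le(\pi^2+K)d$. By Theorem 2.2, for fixed $K$ and large $d$, every such ground state needs exponential width for relative error $1/2$. This includes interacting potentials, whose ground states have no product structure. The dimension-free theory for Neumann ground states in [14] therefore has no Dirichlet counterpart for two-layer networks.

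The same conclusion holds for the Dirichlet heat equation with initial value $1$ at any fixed time $t>0$. Its solution is a product of $d$ equal factors, so its Rayleigh quotient is $d$ times a constant depending only on $t$.

### 5.3. Scope of the results

The constants in Theorems 2.1–2.3 have not been optimized, and these theorems make no numerical prediction for the dimensions $d\le10$ tested in [13]. Estimate (2.1) gives no information when $Q(u)\ge Cd^2$. This is unavoidable, since Lemma 4.1 with $K<1$ shows that a constant can then have relative error $1/2$.

The lower bounds concern one hidden layer and the cube. They do not cover deeper networks or networks multiplied by a fixed cutoff function, both of which can form products of $d$ factors. On the ball, the function $1-|x|^2$ has zero boundary values and is a sum of only $d$ ridge functions.

## References

[1] M. Bai, K. Gai, and S. Lu, *A mixed residual method for biharmonic equations in spectral Barron spaces*, arXiv:2607.23080.

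[2] A. R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inform. Theory, 39 (1993), pp. 930–945.

[3] P. Borwein and T. Erdélyi, *Nikolskii-type inequalities for shift invariant function spaces*, Proc. Amer. Math. Soc., 134 (2006), pp. 3243–3246.

[4] F. G. S. L. Brandão and A. W. Harrow, *Product-state approximations to quantum states*, Comm. Math. Phys., 342 (2016), pp. 47–80.

[5] Z. Chen and L. Huang, *Barron space representations for elliptic PDEs with homogeneous boundary conditions*, arXiv:2508.07559.

[6] A. Daniely, *Depth separation for neural networks*, Conference on Learning Theory, 2017.

[7] *Depth separation and sharp approximation bounds under product distributions*, preprint, arXiv:2612.41251.

[8] P. Diaconis and M. Shahshahani, *On nonlinear functions of linear combinations*, SIAM J. Sci. Statist. Comput., 5 (1984), pp. 175–191.

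[9] W. E and S. Wojtowytsch, *Some observations on high-dimensional partial differential equations with Barron data*, Mathematical and Scientific Machine Learning, 2021.

[10] W. E and B. Yu, *The deep Ritz method: a deep learning-based numerical algorithm for solving variational problems*, Commun. Math. Stat., 6 (2018), pp. 1–12.

[11] R. Eldan and O. Shamir, *The power of depth for feedforward neural networks*, Conference on Learning Theory, 2016.

[12] A. S. Holevo, *Bounds for the quantity of information transmitted by a quantum communication channel*, Problems Inform. Transmission, 9 (1973), pp. 177–183.

[13] L. Li, X.-C. Tai, J. Yang, and Q. Zhu, *Priori error estimate of deep mixed residual method for elliptic PDEs*, arXiv:2206.07474.

[14] J. Lu and Y. Lu, *A priori generalization error analysis of two-layer neural networks for solving high dimensional Schrödinger eigenvalue problems*, Commun. Amer. Math. Soc., 2 (2022), pp. 1–21.

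[15] J. Lu, Y. Lu, and M. Wang, *A priori generalization analysis of the deep Ritz method for solving high dimensional elliptic equations*, arXiv:2101.01708.

[16] L. Lyu, Z. Zhang, M. Chen, and J. Chen, *MIM: A deep mixed residual method for solving high-order partial differential equations*, J. Comput. Phys., 452 (2022), 110930.

[17] A. Montanari, *Estimating random variables from random sparse observations*, European Trans. Telecommun., 19 (2008), pp. 385–403.

[18] A. Nayak, *Optimal lower bounds for quantum automata and random access codes*, IEEE Symposium on Foundations of Computer Science, 1999.

[19] N. Nisan and A. Wigderson, *Lower bounds on arithmetic circuits via partial derivatives*, Comput. Complexity, 6 (1996/97), pp. 217–234.

[20] P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, ACM–SIAM Symposium on Discrete Algorithms, 2012.

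[21] M. Raissi, P. Perdikaris, and G. E. Karniadakis, *Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations*, J. Comput. Phys., 378 (2019), pp. 686–707.

[22] I. Safran, D. Reichman, and P. Valiant, *How many neurons does it take to approximate the maximum?*, arXiv:2307.09212.

[23] S. Wojtowytsch, *Elliptic regularity theory in Barron spaces and applications to the deep Ritz method*, arXiv:2607.25100.

## Appendix A. Proof of Lemma 3.4

Put $\tau=e^{-1/s}$. Then $\eta_0=Ne^{-x/s}$ with $N^2=2/(s(1-\tau^2))$. For $s\le1/20$ we have

$$\langle\eta_0,\eta_1\rangle=N^2\tau\le10^{-3},\qquad\|x\eta_0\|\le s,\qquad2\tau\le s^2.$$

The first bound gives $b(h)^2\le(1+10^{-3})\|h\|^2$, and hence $A\ge I/10$.

**The admissible pair.** Let $\Pi$ be the orthogonal projection onto $\eta_0^\perp$. The operator $1-s\partial$ is an isomorphism from $H_0^1(0,1)$ onto $\eta_0^\perp$, as one sees with the integrating factor $e^{-x/s}$. Define

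$$\Gamma=(1-s\partial)^{-1}\Pi,\qquad X_0^*=(1-s\partial)\Gamma=\Pi,\qquad X_1^*=(1+s\partial)\Gamma.$$

This pair is admissible. Both operators are contractions, because $\|u+su'\|=\|u-su'\|$ for $u\in H_0^1$.

Fix $h\in H$, and write

$$\alpha=\langle h,\eta_0\rangle,\qquad\beta=\langle h,\eta_1\rangle,\qquad z=Zh,\qquad q=z-sz'.$$

Then $z+sz'=h$, $z(0)=0$ and $z(1)=\beta/(sN)$. In particular $2sz(1)^2\le\beta^2$.

For $u\in H_0^1$ we have $\langle z+sz',u+su'\rangle=\langle z-sz',u-su'\rangle$, so $X_1h=\Pi q$. Integration by parts gives $\langle q,\eta_0\rangle=-\tau\beta$. Therefore

$$X_0h=h-\alpha\eta_0,\qquad X_1h=q+\tau\beta\eta_0.$$

**A one-dimensional inequality.** Let $F_0$ and $F_1$ be multiplication by $\frac34-\frac x2$ and $\frac14+\frac x2$. They are positive and sum to $I$.

The identity $q^2=h^2-2s(z^2)'$ gives $\|q\|\le\|h\|$. After an integration by parts it also gives

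$$\langle q,F_1q\rangle=\langle h,F_1h\rangle+s\|z\|^2-\tfrac32\,s\,z(1)^2.$$

Hence

$$\langle X_1h,F_1X_1h\rangle\ge\langle h,F_1h\rangle+s\|z\|^2-\tfrac34\beta^2-2\tau\|h\|^2.$$

For the other operator, we use $s|\alpha|\|h\|\le\alpha^2/40+10s^2\|h\|^2$ and $s/2\le1/40$ to get

$$\begin{aligned}\langle X_0h,F_0X_0h\rangle&=\langle h,F_0h\rangle-\tfrac34\alpha^2+\alpha\langle h,x\eta_0\rangle-\tfrac12\alpha^2\langle\eta_0,x\eta_0\rangle\\&\ge\langle h,F_0h\rangle-\tfrac45\alpha^2-10s^2\|h\|^2.\end{aligned}$$

Adding the two estimates shows that

$$0\le A\le X_0^*F_0X_0+X_1^*F_1X_1.$$

**Tensorization.** Inequalities between positive operators are preserved by tensor powers. Put $F_a=\bigotimes_{j\in J}F_{a_j}$. By Lemmas 3.2 and 3.3(i),

$$\langle T\phi,A^JT\phi\rangle\le\sum_{a\in\{0,1\}^J}\langle X_aT\phi,F_aX_aT\phi\rangle\le M\max_a\|X_aT\phi\|^2\le M\|T\phi\|^2.\qquad\square$$
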